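# How Many Point Sources Can Noisy Directions Rule Out? Exact Minimax Testing of Uniformity on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $N$ directions on the sphere, each perturbed by a random rotation. We test uniformity against the alternative that the unperturbed directions come from at most $m$ point sources, with arbitrary positions and intensities. For Gaussian noise of standard deviation $\sigma\to0$, with $N\sigma\to\infty$ and $\log N=O(\sigma^{-1/10})$, we prove that the minimax sum of the two error probabilities is
$$2\Phi\Big(-\frac{3\sqrt2}{e}\,N\sigma\,e^{-2\pi m\sigma^2/\sqrt3}\Big)+o(1),$$
uniformly in $m$. A weighted $U$-statistic attains this risk, and random mosaics of triangular lattices are asymptotically least favourable. For a fixed supersmooth noise with Fourier decay $e^{-qk^s}$ and $s<1$, the detection threshold is $m\sim\frac{\sqrt3}{2\pi}(\log N/2q)^{2/s}$. For $s\ge1$ we locate it within a factor $\pi/\sqrt3$. The proofs rely on the recent computer-assisted construction of sharp Gaussian minorants for the triangular lattice.

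**Keywords:** Spherical deconvolution, minimax hypothesis testing, exact asymptotics, finite mixtures, supersmooth error, triangular lattice.

**MSC 2020.** Primary 62G10, secondary 62H11, 52C15.

## 1 Introduction

Suppose that directions on the unit sphere $\mathbb S^2$ are recorded through the convolution model
$$Y_i=W_iX_i,\qquad i=1,\dots,N.\tag{1}$$
The true directions $X_i$ have an unknown law $\mu$, the rotations $W_i\in\mathbb{SO}(3)$ have a known density $h$, and all these variables are independent. We want to decide whether $\mu$ is uniform.

Lacour and Pham Ngoc (2014) and Kim, Koo and Pham Ngoc (2016) studied this problem with ultra high energy cosmic rays in mind. The physical question is whether these particles have a diffuse, isotropic origin or are emitted by individual objects. Both papers consider alternatives made of smooth densities, Sobolev or analytic, at a prescribed $L^2$ distance from the uniform one. Individual objects, however, are point masses and have no density. We take them as the alternative: $\mu$ has at most $m$ atoms. No separation condition is imposed, since such a measure is never uniform. The problem is to find how many sources $N$ noisy observations can rule out.

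Astrophysicists bound the number of sources from the observed clustering, using a stochastic model for the source positions; see Dubovsky et al. (2000) and Pierre Auger Collaboration (2013). Without such a model, the question belongs to one-sided inference on the order of a mixture (Donoho, 1988). Gassiat and Naulet (2026) estimate this order when the atoms are separated and their weights are bounded below.

The closest earlier work is that of Ma, Wu and Yang (2024). On the real line, they determine up to constant factors how many Gaussian components are needed to approximate a general mixture to a given accuracy. In a testing problem such factors end up in the exponent of the sample size. On the sphere, the related question of exact moment matching is that of positive cubature, where the linear programming lower bounds (Delsarte et al., 1977; Yudin, 1997) and the constructions also differ by a constant factor; see Cheng and Yu (2026).

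Our main result determines the minimax risk itself. Let the noise be Gaussian with $\sigma\to0$, $N\sigma\to\infty$ and $\log N=O(\sigma^{-1/10})$. This covers $N=\sigma^{-a}$ for every $a>1$. Then, uniformly in $m$, the minimax sum of errors is $2\Phi(-u/2)+o(1)$, where $\Phi$ is the standard normal distribution function and
$$u=\frac{6\sqrt2}{e}\,N\sigma\exp\Big(-\frac{2\pi}{\sqrt3}\,m\sigma^2\Big).\tag{2}$$
Gaussian asymptotics of this kind are classical for smoothness classes (Ermakov, 1990; Ingster and Suslina, 2003). We know of no earlier one for the class of all mixtures of a given, growing order.

We also obtain the first-order threshold for Gaussian noise as long as $\log N=o(\sigma^{-2})$, and for every fixed supersmooth noise of order $s<1$. For fixed noise of order $s\ge1$, which includes a Gaussian of fixed variance, we obtain the order of the threshold but not its exact constant.

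The constants in (2) have a geometric origin. The factor $2\pi/\sqrt3$ comes from the triangular lattice, through its recently proved universal optimality (OpenAI, 2026a,b). The factor $6$ is the planar kissing number: we show that a positive measure with a spectral gap carries at most six units of spectral mass at the edge of the gap. The factor $\sqrt2/e$ comes from the best way to spread these six units over neighbouring frequencies. Our prior does so by cutting the sphere into small grains and giving each grain its own random lattice.

Section 2 collects the tools we need. Section 3 states the assumptions and defines the tests. Section 4 contains the lower and upper bounds, which are proved in Section 5. The technical lemmas are proved in the Appendix.

## 2 Some preliminaries

Let $\omega$ be the uniform probability measure on $\mathbb S^2$, $d(x,x')$ the geodesic distance and $\Delta$ the Laplace–Beltrami operator. Densities, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ refer to $\omega$.

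Let $\phi_k$ be the vector of the $d_k=2k+1$ real orthonormal spherical harmonics of degree $k$, and let $P_k$ be the Legendre polynomial. For a probability measure $\mu$, put $\hat\mu_k=\int\phi_k\,d\mu$ and
$$E_k=E_k(\mu)=|\hat\mu_k|^2=d_k\iint P_k(x\cdot x')\,d\mu\,d\mu,\qquad \mathcal E(K)=\sum_{0\le k\le K}E_k.\tag{3}$$
Thus $E_0=1$ and $0\le E_k\le d_k$.

The density $g=h*\mu$ of the observations satisfies
$$\hat g_k=\hat h_k\hat\mu_k,\tag{4}$$
where the $d_k\times d_k$ matrix $\hat h_k$ is the rotational Fourier transform of $h$, and $\|\hat h_k\|_{\rm op}\le1$ (Healy et al., 1998). For Gaussian noise, $\hat h_k=e^{-\sigma^2k(k+1)/2}I$, that is, $g=e^{\sigma^2\Delta/2}\mu$.

In the plane we write $\hat b(\xi)=\int b(y)e^{-i\xi\cdot y}dy$, and we identify radial functions with their profiles. The dual of a lattice $\Lambda$ is $\Lambda^*=\{v:v\cdot\Lambda\subset2\pi\mathbb Z\}$. A triangular lattice has *wave number* $t$ if the six shortest nonzero vectors of $\Lambda^*$ have length $t$. It then has $\kappa t^2/4\pi$ points per unit area, where
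$$\kappa=\frac{\sqrt3}{2\pi}.$$

The following result is the Gaussian certificate behind the universal optimality of the triangular lattice, conjectured by Cohn and Kumar (2007). Its computer-assisted proof is in the preprints OpenAI (2026a,b); see also Faulhuber and Petersen (2026, Section 4). It enters our arguments only through Lemma 4.

**Theorem A.** *Let $\Lambda\subset\mathbb R^2$ be a triangular lattice and let $G(y)=c_1e^{-c_2|y|^2}$ with $c_1,c_2>0$. There is a real Schwartz function $f$ such that $f\le G$ and $\hat f\ge0$ everywhere, $f=G$ on $\Lambda\setminus\{0\}$, and $\hat f=0$ on $\Lambda^*\setminus\{0\}$.*

The letters $c,C$ denote positive constants which may change from line to line. Limits are taken as $N\to\infty$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3 Testing uniformity against point sources

### 3.1 Model and assumptions

#### 3.1.1 Statistical model

Let $\mathcal M_m$ be the set of probability measures on $\mathbb S^2$ supported on at most $m$ points. We test
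$$H_0:\mu=\omega\qquad\text{versus}\qquad H_a:\mu\in\mathcal M_m.$$
For a possibly randomized test $\Psi$, define
$$R_N(\Psi,m)=\mathbb E_0\Psi+\sup_{\mu\in\mathcal M_m}\mathbb E_\mu(1-\Psi),\qquad R_N(m)=\inf_\Psi R_N(\Psi,m).$$
The best guaranteed power at level $\alpha$ is
$$\Pi_N(m,\alpha)=\sup_{\Psi:\ \mathbb E_0\Psi\le\alpha}\ \inf_{\mu\in\mathcal M_m}\mathbb E_\mu\Psi.$$
The risk $R_N(m)$ is nondecreasing in $m$, and $\Pi_N(m,\alpha)$ is nonincreasing. For $0<\gamma<1$, the number of sources that can be ruled out is
$$m_N^*(\gamma)=\max\{m:R_N(m)\le\gamma\}.$$

We attach to $m$ the quantities
$$t=\sqrt{m/\kappa},\qquad \beta=\sigma^2t^2,\qquad u=\frac{6\sqrt2}{e}N\sigma e^{-\beta},\tag{5}$$
the last two being used for Gaussian noise.

#### 3.1.2 Noise assumptions

Our main setting is the following.

**Assumption 1.** *The noise is Gaussian, with $\sigma\to0$, $N\sigma\to\infty$ and $\log N=O(\sigma^{-1/10})$.*

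The second setting is that of Kim, Koo and Pham Ngoc (2016). It allows anisotropic noise.

**Assumption 2.** *The density $h$ is fixed. There are $q,s,b_0,b_1>0$ and $\nu_0,\nu_1\in\mathbb R$ such that, for all $k\ge1$, $\hat h_k$ is invertible and*
$$\|\hat h_k^{-1}\|_{\rm op}\le b_0k^{\nu_0}e^{qk^s},\qquad \|\hat h_k\|_{\rm op}\le b_1k^{-\nu_1}e^{-qk^s}.$$
*We then put $K_N=(\log N/2q)^{1/s}$.*

The third covers Gaussian samples too large for Assumption 1.

**Assumption 3.** *The noise is Gaussian, with $\sigma^{-1/10}\le\log N=o(\sigma^{-2})$. We then put $s=2$ and $K_N=\sigma^{-1}\sqrt{\log N}$.*

Under Assumption 2 or 3, $K_N\to\infty$ and $K_N=N^{o(1)}$. Moreover, for every fixed $r>0$,
$$\max_{1\le k\le rK_N}\|\hat h_k^{-1}\|_{\rm op}^2\le N^{r^s+o(1)},\qquad \sum_{k>rK_N}d_k\|\hat h_k\|^2_{\rm op}\le N^{-r^s+o(1)}.\tag{6}$$

### 3.2 Test procedure

Consider Gaussian noise and fix $0<\tau\le1/2$. Set
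$$\eta_k=\sigma^2k(k+1)-\beta,\qquad w_\tau(\eta)=\frac{(e^{\tau(1-\eta)}-1)_+}{\tau},\qquad a_k=e^{\eta_k}w_\tau(\eta_k).$$
The factor $e^{\eta_k}$ performs the deconvolution. As $\tau\to0$, the weight $w_\tau(\eta)$ tends to $(1-\eta)_+$. Our statistic is
$$T_\tau=\frac1{\sqrt2\,N\|H\|}\sum_{i\ne j}H(Y_i,Y_j),\qquad H(y,y')=\sum_{k\ge1}a_kd_kP_k(y\cdot y'),\tag{7}$$
where $\|H\|^2=\sum_{k\ge1}d_ka_k^2$. By (4),
$$\mathbb E_\mu H(Y_1,Y_2)=e^{-\beta}D(\mu),\qquad D(\mu)=\sum_{k\ge1}w_\tau(\eta_k)E_k(\mu).\tag{8}$$

Under Assumptions 2 and 3 a simpler test, which does not involve $h$, is enough:
$$\Psi_m=\mathbb 1\Big(\sum_{1\le k\le t'}|\hat g_k^N|^2>\frac{t^3}N\Big),\qquad \hat g_k^N=\frac1N\sum_{i=1}^N\phi_k(Y_i),\qquad t'=t\sqrt{1+\frac1{\log t}}.\tag{9}$$

## 4 Asymptotic results

### 4.1 Lower bounds

**Theorem 1.** *Suppose that Assumption 1 holds and that $u\to u_0\in(0,\infty)$. Then, for every $0<\alpha<1$,*
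$$\liminf R_N(m)\ge2\Phi(-u_0/2),\qquad \limsup\Pi_N(m,\alpha)\le\Phi(u_0-z_\alpha).$$

**Theorem 2.** *Let $\epsilon>0$.*

*(a) Suppose that Assumption 2 holds with $s<1$, or that Assumption 3 holds. If $m\ge(1+\epsilon)\kappa K_N^2$, then $R_N(m)\to1$.*

*(b) Suppose that Assumption 2 holds with $s\ge1$. If $m\ge(1+\epsilon)K_N^2/2$, then $R_N(m)\to1$.*

### 4.2 Upper bounds

The power of both tests comes from a deterministic inequality, proved in the Appendix.

**Lemma 1.** *Fix $0<\tau\le1/2$. Suppose that $\sigma\to0$, $\beta\to\infty$ and $\beta=O(\sigma^{-1/10})$. Then, eventually, $D(\mu)\ge6$ for every $\mu\in\mathcal M_m$.*

**Theorem 3.** *Suppose that Assumption 1 holds and that $u\to u_0\in(0,\infty)$. Fix $0<\tau\le1/2$. Under $H_0$, $T_\tau$ converges in law to $\mathcal N(0,1)$. For every real $z$,*
$$\liminf\ \inf_{\mu\in\mathcal M_m}\mathbb P_\mu(T_\tau>z)\ge\Phi\big((1-\tau)u_0-z\big).$$

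**Theorem 4.** *Suppose that Assumption 2 (with any $s>0$) or Assumption 3 holds. If $m\to\infty$ and $m\le(1-\epsilon)\kappa K_N^2$ for some $\epsilon>0$, then $R_N(\Psi_m,m)\to0$.*

Theorems 1 and 3 match, and give our main result.

**Corollary 1.** *Under Assumption 1, for fixed $\alpha\in(0,1)$ and uniformly in $m\ge1$,*
$$R_N(m)=2\Phi(-u/2)+o(1),\qquad \Pi_N(m,\alpha)=\Phi(u-z_\alpha)+o(1).$$
*Consequently, for fixed $\gamma\in(0,1)$,*
$$m_N^*(\gamma)=\frac{\sqrt3}{2\pi\sigma^2}\Big(\log(N\sigma)+\log\frac{3\sqrt2}{e\,z_{\gamma/2}}+o(1)\Big).$$

*Proof.* It suffices to consider sequences along which $u\to u_0\in[0,\infty]$. Suppose that $0<u_0<\infty$. Apply Theorem 3 with $z=u_0/2$ for the risk and with $z\downarrow z_\alpha$ for the power, let $\tau\downarrow0$, and compare with Theorem 1. Since $\sigma\to0$ and $N\sigma\to\infty$, every $u_0\in(0,\infty)$ is the limit for some sequence $m$. The cases $u_0=0$ and $u_0=\infty$ therefore follow by monotonicity in $m$. Solving $2\Phi(-u/2)=\gamma$ gives the last formula. □

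Combining this with Theorems 2 and 4, and passing to subsequences in the Gaussian case, we obtain the first-order thresholds.

**Corollary 2.** *Fix $\gamma\in(0,1)$. For Gaussian noise with $N\sigma\to\infty$ and $\sigma^2\log N\to0$,*
$$m_N^*(\gamma)\sim\frac{\sqrt3}{2\pi}\,\frac{\log(N\sigma)}{\sigma^2}.$$
*Under Assumption 2, the ratio $m_N^*(\gamma)/(\log N/2q)^{2/s}$ tends to $\sqrt3/2\pi$ if $s<1$. If $s\ge1$, its limit points lie in $[\sqrt3/2\pi,\,1/2]$.*

## 5 Proofs

### Mosaics of lattices

Both lower bounds use the following construction. Its parameters are $0<\ell\le L\le1/10$ and an integer $n\ge2$.

Take a maximal $L$-separated set $\{o_j\}\subset\mathbb S^2$, with Voronoi cells $Q_j$. Each cell is spherically convex, contains the cap of radius $L/2$ about $o_j$, and lies in the cap of radius $L$. In particular its perimeter is $O(L)$. Let $Q_j^+$ be the $2\ell$-neighbourhood of $Q_j$. Each $Q_j^+$ meets a bounded number of the others, and
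$$\omega(Q_j^+)\le(1+C\ell/L)\,\omega(Q_j),\qquad \sum_{j\ne j'}\omega(Q_j^+\cap Q_{j'}^+)\le C\ell/L.\tag{10}$$

We use cutoffs of Ehrenpreis type. Let $\varrho$ be the convolution of $2n$ copies of a standard mollifier of radius $\ell/2n$ on $\mathbb R^3$. Let $\chi_j$ be the convolution of $\varrho$ with the indicator of the cone over $Q_j$. Then $\chi_j\ge0$, $\sum_j\chi_j=1$, and $\chi_j$ vanishes near $\mathbb S^2\setminus Q_j^+$. Placing the derivatives on different mollifiers gives
$$|\partial^\alpha\chi_j|\le B^{|\alpha|}\quad\text{for }|\alpha|\le2n,\qquad B=C_0n/\ell,$$
with an absolute constant $C_0\ge2$. For $v$ in the plane $o_j^\perp$, define
$$\psi_{j,v}(x)=\chi_j(x)e^{iv\cdot x},\qquad x\in\mathbb S^2.$$
Lemma 6 in the Appendix shows that $\psi_{j,v}$ is almost an eigenfunction of $-\Delta$, with eigenvalue $|v|^2$.

In each plane $o_j^\perp$, choose a triangular lattice $\Lambda_j$ of wave number $t_j\ge B$ and a shift $y_j$. Let $\mathcal X_j$ be the set of points of the open hemisphere about $o_j$ whose orthogonal projection lies in $y_j+\Lambda_j$. In the projected coordinates, $d\omega=dy/(4\pi\,x\cdot o_j)$. Poisson summation therefore gives
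$$\tilde\mu:=\sum_j\sum_{x\in\mathcal X_j}\frac{\chi_j(x)}{\kappa t_j^2\,x\cdot o_j}\,\delta_x=\Big(1+\sum_j\sum_{v\in\Lambda_j^*\setminus\{0\}}e^{-iv\cdot y_j}\psi_{j,v}\Big)\omega.\tag{11}$$
The series converges in the Sobolev space of order $-3$, by Lemma 6(c). We put $\mu=\tilde\mu/\tilde\mu(\mathbb S^2)$.

The lattice cells attached to the atoms of grain $j$ lie within distance $C\ell$ of the projection of $Q_j$. Comparing areas, we get
$$\#\operatorname{supp}\mu\le(1+C\ell/L)\sum_j\kappa t_j^2\,\omega(Q_j).\tag{12}$$

### Proof of Theorem 1

The last step uses Theorem 3, whose proof does not depend on the present one. Note that $\beta=\log(N\sigma)+O(1)$. Hence $\beta\to\infty$, $\beta=O(\sigma^{-1/10})$ and $Ne^{-\beta}=O(1/\sigma)$.

**Step 1: the prior.** The probability density $p_*(\eta)=4(1-\eta)_+e^{2(\eta-1)}$ has mean zero and satisfies $\int e^{-2\eta}p_*^2=4e^{-2}$. Fix $\epsilon>0$. Shifting $p_*$ slightly to the left, truncating it and renormalizing, we obtain a continuous, compactly supported density $p$ with
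$$\int\eta\,p(\eta)\,d\eta<0,\qquad \int e^{-2\eta}p(\eta)^2d\eta\le4e^{-2}(1+\epsilon).$$

Take $L=\sigma^{3/5}$, $\ell=\sigma^{3/4}$ and $n=\lceil\log N\rceil$, so that $B=O(\sigma^{-17/20})$. Independently for each $j$, draw $\zeta_j$ from $p$ and put $\sigma^2t_j^2=\beta+\zeta_j$. Then give $\Lambda_j$ a uniform orientation, and draw $y_j$ uniformly in a fundamental cell. By (12),
$$\#\operatorname{supp}\mu\le m\,(1+C\ell/L)\Big(1+\frac1\beta\sum_j\omega(Q_j)\zeta_j\Big).$$
We have $\beta\ell/L\to0$, and the last sum converges in probability to the negative mean of $p$. Thus $\mu\in\mathcal M_m$ with prior probability tending to one.

**Step 2: localization.** Call a quantity *negligible* if it is $O(N^{-A})$ for every $A$, uniformly over the realizations of the prior. Recall that $1/\sigma\le N$. Put $\mathsf P=e^{\sigma^2\Delta/2}$ and $V=\sigma^{-1}\log N$.

For $|v|>V$, parts (b) and (c) of Lemma 6 give
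$$\|\mathsf P\psi_{j,v}\|\le\min\Big(e^{-(\log N)^2/4}+(o(1))^n,\ CN^6|v|^{-3}\Big).$$
The first bound is negligible. Since $\min(a,b)\le a^{1/6}b^{5/6}$, the sum over all $j$ and all $|v|>V$ is negligible. The same argument, applied to $\int\psi_{j,v}\,d\omega$ for all $v\ne0$, shows that $\tilde\mu(\mathbb S^2)-1$ is negligible. Hence, up to a negligible error in $L^2$,
$$g-1=\mathsf P\sum_j\sum_{0<|v|\le V}e^{-iv\cdot y_j}\psi_{j,v}.$$

For $B\le|v|\le V$ we have $\sigma^2(B|v|+L^2|v|^2)=O(\sigma^{1/20})$. Define
$$\tilde\psi_{j,v}=\sum_{i=0}^{n-1}\frac{\sigma^{2i}}{i!}(\Delta+|v|^2)^i\psi_{j,v}.$$
By Lemma 6(a), this function vanishes outside $Q_j^+$ and differs from $\psi_{j,v}$ by $O(\sigma^{1/20})$ uniformly. For $z\le\sigma^2|v|^2$, Taylor's formula gives
$$e^{-\sigma^2|v|^2}\Big|e^z-\sum_{i<n}\frac{z^i}{i!}\Big|\le|z|^n.$$
Apply this to the operator $\sigma^2(\Delta+|v|^2)$ and use Lemma 6(a) with $i=n$. It follows that $\|\mathsf P^2\psi_{j,v}-e^{-\sigma^2|v|^2}\tilde\psi_{j,v}\|$ is negligible.

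Let $g'$ be an independent copy of $g$. We have shown that, uniformly,
$$N\langle g-1,g'-1\rangle=\sum_{j,j'}Z_{jj'}+o(1),\tag{13}$$
where
$$Z_{jj'}=N\sum_{v,v'}e^{-\sigma^2|v|^2}e^{-iv\cdot y_j+iv'\cdot y'_{j'}}\langle\tilde\psi_{j,v},\psi_{j',v'}\rangle.$$
Here $v$ and $v'$ run over the nonzero dual vectors of length at most $V$, in grain $j$ of the first copy and grain $j'$ of the second.

The variable $Z_{jj'}$ is real and centred, and depends only on these two grains. It vanishes unless $Q_j^+$ meets $Q_{j'}^+$. Moreover,
$$|Z_{jj'}|\le CNe^{-\beta}(V/t)^2L^2=O(1/\beta)=o(1).$$

**Step 3: the second moment.** Let $\Lambda_0$ be the triangular lattice with minimal distance one. The random set $\Lambda_j^*\setminus\{0\}$ has intensity
$$\lambda(v)=\frac{\sigma^2}\pi\sum_{a\in\Lambda_0\setminus\{0\}}\frac1{|a|^2}\,p\Big(\frac{\sigma^2|v|^2}{|a|^2}-\beta\Big).$$
For a given $v$, the lengths $|a|$ that contribute lie within a factor $2$ of each other. Hence $\lambda\le C\sigma^2$. For $|v|\le3t/2$ only the six shortest vectors contribute, and
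$$\lambda(v)=\frac{6\sigma^2}{\pi}\,p(\sigma^2|v|^2-\beta).$$
Also, $\int e^{-2\sigma^2|v|^2}\lambda(v)\,dv=O(e^{-2\beta})$, and the region $|v|>6t/5$ contributes $o(e^{-2\beta})$ to this integral.

Averaging over the shifts removes the cross terms in $Z_{jj'}^2$. Thus
$$\mathbb EZ_{jj'}^2\le N^2\int_{|v|\le V}e^{-2\sigma^2|v|^2}I_{jj'}(v)\lambda(v)\,dv,\qquad I_{jj'}(v)=\int|\langle\tilde\psi_{j,v},\psi_{j',v'}\rangle|^2\lambda(v')\,dv'.$$
For $F$ supported in $Q_{j'}^+$, Plancherel's formula in $o_{j'}^\perp$ reads
$$\int\Big|\int Fe^{-iv'\cdot x}d\omega\Big|^2dv'=\pi\int\frac{|F|^2}{x\cdot o_{j'}}\,d\omega=\pi\,(1+O(L^2))\,\|F\|^2.\tag{14}$$
Therefore $I_{jj'}(v)\le C\sigma^2\omega(Q_j^+\cap Q_{j'}^+)$, and (10) gives
$$\sum_{j\ne j'}\mathbb EZ_{jj'}^2\le CN^2\sigma^2e^{-2\beta}\,\ell/L\to0.$$

Now let $j=j'$ and $|v|\le6t/5$. By (14), replacing $\tilde\psi_{j,v}$ by $\psi_{j,v}$ changes $I_{jj}(v)$ by $o(\sigma^2\omega(Q_j))$. The inner product then becomes $c_j(v'-v)$, where $c_j(\xi)=\int\chi_j^2e^{-i\xi\cdot x}d\omega$. By Plancherel's formula and (10),
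$$\int|c_j|^2\le(\pi+o(1))\,\omega(Q_j),\qquad \int|\xi|^2|c_j|^2\le CB^2\omega(Q_j).$$
The region $|v'-v|>\sigma^{-9/10}$ thus contributes $o(\sigma^2\omega(Q_j))$. On its complement,
$$\sigma^2\big||v'|^2-|v|^2\big|=O(\sqrt\beta\,\sigma^{1/10})=o(1).$$
Since $p$ is uniformly continuous,
$$I_{jj}(v)\le6\sigma^2\omega(Q_j)\big(p(\sigma^2|v|^2-\beta)+o(1)\big).$$
Integrating in $v$ and summing over $j$, we find
$$\sum_j\mathbb EZ_{jj}^2\le36N^2\sigma^2e^{-2\beta}\Big(\int e^{-2\eta}p^2+o(1)\Big)\le2(1+\epsilon)u_0^2+o(1).$$

The $Z_{jj'}$ are centred and uniformly $o(1)$. So, for fixed $c$,
$$\mathbb Ee^{cZ_{jj'}}\le\exp\big((\tfrac12+o(1))\,c^2\,\mathbb EZ_{jj'}^2\big).$$
The diagonal variables are independent. The nonzero off-diagonal ones are indexed by the edges of a bipartite graph of bounded degree. This graph splits into a bounded number of matchings, and the variables within a matching are independent. Apply Hölder's inequality to these groups, with an exponent arbitrarily close to one on the diagonal group. This yields
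$$\limsup\mathbb E\exp\Big(\sum_{j,j'}Z_{jj'}\Big)\le e^{(1+\epsilon)u_0^2}.$$

Let $\mathcal L$ be the prior mean of $\prod_ig(Y_i)$, that is, the likelihood ratio of the mixture. By (13),
$$\mathbb E_0\mathcal L^2=\mathbb E\big(1+\langle g-1,g'-1\rangle\big)^N\le e^{(1+\epsilon)u_0^2}+o(1).\tag{15}$$

**Step 4: identification of the likelihood ratio.** We use an $L^2$ comparison in the spirit of Janson (1995). Let $Z$ be standard normal and $\varphi(z)=\min(e^{u_0z-u_0^2/2},M)$. The function $\varphi$ is bounded, nonnegative and nondecreasing. Step 1 and Theorem 3 therefore give
$$\liminf\mathbb E_0[\mathcal L\varphi(T_\tau)]\ge\mathbb E\varphi\big(Z+(1-\tau)u_0\big).$$
Together with (15) and the null limit of $T_\tau$, this implies
$$\limsup\mathbb E_0\big(\mathcal L-\varphi(T_\tau)\big)^2\le e^{(1+\epsilon)u_0^2}-2\,\mathbb E\varphi\big(Z+(1-\tau)u_0\big)+\mathbb E\varphi(Z)^2.$$
Both $\mathbb E\varphi(Z+u_0)$ and $\mathbb E\varphi(Z)^2$ tend to $e^{u_0^2}$ as $M\to\infty$. The right-hand side is thus arbitrarily small if $M$ is large and $\tau,\epsilon$ are small.

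Fix $z$ and put $c=e^{u_0z-u_0^2/2}$. Every test satisfies
$$\inf_{\mu\in\mathcal M_m}\mathbb E_\mu\Psi\le\mathbb E_0\mathcal L\Psi+o(1)\le c\,\mathbb E_0\Psi+\mathbb E_0(\mathcal L-c)_++o(1).$$
We have $\mathbb E(\varphi(Z)-c)_+\le\Phi(u_0-z)-c\,\Phi(-z)$. Hence, uniformly in $\Psi$,
$$\inf_{\mu\in\mathcal M_m}\mathbb E_\mu\Psi\le\Phi(u_0-z)+c\,\big(\mathbb E_0\Psi-\Phi(-z)\big)+o(1).$$
The choices $z=u_0/2$ and $z=z_\alpha$ give the two assertions. □

### Proof of Theorem 2

(a) In both cases $\log N=o(K_N)$. Write $K=K_N$, fix $0<\delta<1/2$ and put $r=1+\delta$. We use a mosaic with $t_j=(1+2\delta)K$ for all $j$, and arbitrary orientations and shifts. For large $N$, all $k\le rK$ and all nonzero dual vectors $v$ satisfy $k(k+1)\le(1-\delta/2)|v|^2$.

Take a small constant $L$, then $\ell=\delta L$, and then $n=\lfloor cK\rfloor$ with $c$ small. By Lemma 6(b) and (c), these constants can be chosen so that the projection of $\psi_{j,v}$ on the degrees $k\le rK$ has norm at most
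$$\min(2^{-n},\,CK^6|v|^{-3}).$$
Summing in (11) as in Step 2 above, we get $\sum_{1\le k\le rK}E_k(\mu)=O(e^{-c'K})$ for some $c'>0$. By (12), $\mu$ has at most $(1+C\delta)\kappa K^2$ atoms. It belongs to $\mathcal M_m$ if $\delta$ is small.

By (4) and (6),
$$N\|g-1\|^2\le CNe^{-c'K}+N^{1-r^s+o(1)}\to0.$$
The $\chi^2$ divergence between the two laws of the sample equals $(1+\|g-1\|^2)^N-1$. It tends to zero, so $R_N(m)\to1$.

(b) The product of a Gauss–Legendre rule in the height and an equispaced rule in the longitude is a probability measure with $(1/2+o(1))(rK)^2$ atoms and $E_k=0$ for $1\le k\le rK$. Take $1<r^2<1+\epsilon$ and conclude as in (a). □

### Proof of Theorem 3

As before, $\beta\to\infty$, $\beta=O(\sigma^{-1/10})$ and $N\sigma e^{-\beta}=O(1)$. Constants may depend on $\tau$.

**The kernel.** We have $\sigma^2d_k=(\eta_{k+1}-\eta_{k-1})/2$, and this mesh is $O(\sigma\sqrt\beta)=o(1)$ where $a_k\ne0$. Riemann sums give
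$$\sigma^2\|H\|^2\to\int e^{2\eta}w_\tau(\eta)^2d\eta=\frac{e^2}{2(1-\tau)(2-\tau)},\qquad \|H\|_\infty\le C\sigma^{-2},\qquad 0\le a_k\le C.\tag{16}$$
Write $D=D(\mu)$. By (8),
$$\mathbb E_\mu T_\tau=(1+o(1))\,\frac D6\,u_0\sqrt{(1-\tau)(1-\tau/2)}.$$
By Lemma 1, this is eventually at least $(1-\tau)u_0$ on all of $\mathcal M_m$.

For $k\le t/2$ the weights $w_\tau(\eta_k)$ tend to infinity uniformly. Hence $\mathcal E(t/2)-1\le o(1)D$. By Lemma 3, uniformly in $\mu$,
$$\|g-1\|^2\le\mathcal E(t/2)-1+\sum_{j\ge0}e^{-4^{j-1}\beta}\,\mathcal E(2^jt)=o(1+D).\tag{17}$$
Since $\int H(y,y')^2d\omega(y')=\|H\|^2$ for every $y$, Schur's test gives
$$\iint H(y,y')^2\,|F_1(y)F_2(y')|\,d\omega\,d\omega\le\|H\|^2\|F_1\|\,\|F_2\|.\tag{18}$$

**Hoeffding decomposition.** Let $\mathsf H$ be the positive semidefinite operator with kernel $H$, and let $\vartheta=\langle\mathsf Hg,g\rangle=e^{-\beta}D$. Write $T_\tau=\mathbb E_\mu T_\tau+T^{(1)}+T^{(2)}$, where $T^{(1)}$ is the linear part and $T^{(2)}$ has the degenerate kernel
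$$\bar H(y,y')=H(y,y')-\mathsf Hg(y)-\mathsf Hg(y')+\vartheta.$$
By (16) and Cauchy–Schwarz, $\|\mathsf Hg\|^2\le C\vartheta$ and $\|\mathsf Hg\|_\infty^2\le C\sigma^{-2}\vartheta$. Writing $g=1+(g-1)$, we obtain
$$\operatorname{Var}T^{(1)}\le CN\sigma^2\int(\mathsf Hg)^2g\,d\omega\le CD\,(\sigma+\|g-1\|).$$
By (18), $\operatorname{Var}T^{(2)}\le\|g\|^2$.

It suffices to treat sequences of measures along which either $D\to\infty$ or $D=O(1)$. In the first case the mean is at least $cD$ and the variance is $O(D^{3/2})$, so $T_\tau\to\infty$ in probability. The second case includes $H_0$. There $\|g-1\|\to0$ by (17), and $T^{(1)}\to0$ in probability. It remains to show that $T^{(2)}$ is asymptotically standard normal.

**The degenerate part.** By de Jong (1987, Theorem 2.1), a standardized degenerate $U$-statistic of order two in i.i.d. variables is asymptotically standard normal if its fourth moment tends to $3$. Put $\bar H_{ij}=\bar H(Y_i,Y_j)$. Expanding the fourth moment, we see that it suffices to prove $\mathbb E\bar H_{12}^2\sim\|H\|^2$ and
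$$N^{-2}\,\mathbb E\bar H_{12}^4+N^{-1}\,\mathbb E\bar H_{12}^2\bar H_{13}^2+\mathbb E\bar H_{12}\bar H_{23}\bar H_{34}\bar H_{41}=o(\sigma^{-4}).$$
The remaining type of term, $\bar H_{12}^2\bar H_{13}\bar H_{23}$, is controlled by the second one.

We have $\|\bar H\|_\infty\le C\sigma^{-2}$ and $\mathbb E\bar H_{12}^2\le C\sigma^{-2}$. Also,
$$\sup_y\mathbb E\bar H(y,Y_1)^2\le C\|H\|_\infty\|H\|\,\|g\|\le C\sigma^{-3}.$$
The first two terms are therefore $O(N^{-2}\sigma^{-6}+N^{-1}\sigma^{-5})$. This is $o(\sigma^{-4})$ because $N\sigma\to\infty$.

Let $\mathsf H_g$ be the operator with kernel $\sqrt{g(y)}\,H(y,y')\sqrt{g(y')}$. By (18),
$$\|\mathsf H_g-\mathsf H\|_{\rm HS}^2\le\iint H^2\,|g(y)g(y')-1|\,d\omega\,d\omega=o(\|H\|^2).$$
Since $\|\mathsf H\|_{\rm op}\le C$, it follows that $\|\mathsf H_g\|_{\rm HS}\sim\|H\|$ and $\|\mathsf H_g\|_{\rm op}=o(\|H\|)$.

Passing from $H$ to $\bar H$ compresses $\mathsf H_g$ to the hyperplane orthogonal to $\sqrt g$. This does not increase the operator norm, and it changes the squared Hilbert–Schmidt norm by at most $2\|\mathsf H_g\|_{\rm op}^2$. Thus $\mathbb E\bar H_{12}^2\sim\|H\|^2$. The third term is the trace of the fourth power of the compressed operator, and is $o(\|H\|^4)$. □

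### Proof of Theorem 4

Apply Lemma 1 with $\tau=1/2$ and the auxiliary value $\sigma=\sqrt{\log t}/t$, for which $\beta=\log t$. The weights $w_\tau(\eta_k)$ are at most $4\sqrt t$ and vanish for $k>t'$. Hence every $\mu\in\mathcal M_m$ satisfies $\sum_{1\le k\le t'}E_k\ge t^{-1/2}$.

There is $r<1$ such that $t'\le rK_N$ eventually. By (6), uniformly over the alternative,
$$\sum_{1\le k\le t'}|\hat g_k|^2\ge N^{-r^s-o(1)}\ge4t^3/N.$$
Under $H_0$ this sum is zero. Under any $\mu$,
$$\mathbb E_\mu\sum_{1\le k\le t'}|\hat g_k^N-\hat g_k|^2\le Ct^2/N.$$
By Markov's inequality, both error probabilities of (9) are $O(1/t)$. □

## 6 Appendix

The first lemma moves planar kernels to the sphere while keeping their Fourier transform and their sign. A positivity-preserving transfer is also used by Cheng and Yu (2026) for cubature bounds.

**Lemma 2.** *Let $b\in C^\infty(\mathbb R^2)$ be real, radial and supported in $|y|\le\rho\le1$. There is a continuous function $\tilde b$ on $[0,\pi]$, supported in $[0,\rho]$, such that for every probability measure $\mu$,*
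$$\sum_{k\ge0}\hat b(k+\tfrac12)E_k(\mu)=4\pi\iint\tilde b(d(x,x'))\,d\mu\,d\mu.\tag{19}$$
*It satisfies $|\tilde b-b|\le C\rho^2\|b\|_\infty$. If $b\ge0$, then $\tilde b\ge b$.*

*Proof.* Put $z=2-2\cos\theta$, so that $\theta^2=\Theta(z):=4\arcsin^2(\sqrt z/2)$. The function $\Theta$ is smooth and convex on $[0,1]$, with $\Theta'(0)=1$. Write $\Theta[\cdot,\cdot]$ for its divided difference. For $0\le z<z'\le1$, set
$$M(z,z')=\frac1\pi\int_z^{z'}\frac{dy}{\sqrt{(y-z)(\Theta(z')-\Theta(y))}}=\frac1\pi\int_0^1\frac{\Theta[z+a(z'-z),z']^{-1/2}}{\sqrt{a(1-a)}}\,da.$$
The second expression shows that $M$ extends smoothly to the diagonal, with $M(z,z)=\Theta'(z)^{-1/2}$. By convexity, $-C\le\partial_zM\le0$.

Regard $b$ as a function of $z$, and define
$$\tilde b(z)=-\frac d{dz}\int_z^1b(z')\Theta'(z')M(z,z')\,dz'=b(z)\sqrt{\Theta'(z)}-\int_z^1b\,\Theta'\,\partial_zM\,dz',$$
extended by zero for $z>1$. The support property and both inequalities follow from this formula.

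Let $\mathcal IF(z)=\int_z^\infty F(z')(z'-z)^{-1/2}dz'$. Then $\mathcal I^2F(z)=\pi\int_z^\infty F$, so $\mathcal I$ is injective. The integral of $b$ along a line at distance $\sqrt{\Theta(y)}$ from the origin is
$$A(y)=\int_y^1\frac{b(z')\Theta'(z')}{\sqrt{\Theta(z')-\Theta(y)}}\,dz'.$$
Fubini's theorem gives $\mathcal IA=\pi\int_z^1b\,\Theta'M\,dz'=\mathcal I^2\tilde b$. Hence $A=\mathcal I\tilde b$.

The Mehler–Dirichlet formula
$$P_k(\cos\theta)=\frac2\pi\int_0^\theta\frac{\cos((k+\frac12)\varphi)}{\sqrt{2\cos\varphi-2\cos\theta}}\,d\varphi$$
now yields
$$2\pi\int_0^\pi\tilde b\,P_k(\cos\theta)\sin\theta\,d\theta=2\int_0^\pi A(2-2\cos\varphi)\cos((k+\tfrac12)\varphi)\,d\varphi=\hat b(k+\tfrac12).$$
Thus $4\pi\tilde b=\sum_kd_k\hat b(k+\frac12)P_k$, with uniform convergence. Identity (19) follows from (3). □

**Lemma 3.** *For every probability measure $\mu$ and all $K,r\ge1$,*
$$c\,\mathcal E(K)\le K^2(\mu\otimes\mu)\{d(x,x')\le1/K\}\le C\,\mathcal E(K),\qquad \mathcal E(rK)\le Cr^2\mathcal E(K).$$

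*Proof.* Take a nonzero smooth radial $b\ge0$, supported in the unit disc, with $\hat b\ge0$. Then $\hat b\ge c$ on $|\xi|\le3/2$. Lemma 2 applied to $K^2b(K\cdot)$ gives the first inequality.

For the second, put $n=\lfloor K/2\rfloor$ and
$$J_K=(n+1)^{-2}\Big(\sum_{k\le n}d_kP_k\Big)^2.$$
This kernel is nonnegative, has mean one and has degree at most $K$. Its multipliers are therefore bounded by one, and $\iint J_K\,d\mu\,d\mu\le\mathcal E(K)$. Since $P_k(\cos\theta)\ge1-k^2\theta^2/2$, we have $J_K\ge cK^2$ for $\theta\le1/K$.

The last inequality follows from the first two. □

The next lemma is a linear programming bound in the manner of Yudin (1997) and Cohn and Kumar (2007). It holds for unequal weights, and its error is small relative to an exponentially small energy.

**Lemma 4.** *Under the hypotheses of Lemma 1, uniformly in $\mu\in\mathcal M_m$,*
$$\sum_{k\ge1}e^{-\tau\eta_k}E_k(\mu)\ge6-o(1).$$

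*Proof.* Let $\hat G(\xi)=e^{-\tau\sigma^2|\xi|^2}$. Let $\Lambda$ have wave number $t$, so that its density is $m/4\pi$. Take $f$ from Theorem A and put $b_*=G-f$. Then $b_*\ge0$ and $\hat b_*\le\hat G$. Poisson summation gives
$$\frac{4\pi}mb_*(0)-\hat b_*(0)=\sum_{v\in\Lambda^*\setminus\{0\}}\hat G(v)\ge6e^{-\tau\beta}.$$
These three properties are preserved by averaging over rotations, so we may take $b_*$ radial.

Fix a smooth radial $\chi$, supported in the unit disc, with $0\le\chi\le\chi(0)=1$ and $0\le\hat\chi(\xi)\le Ce^{-|\xi|^{1/2}}$. The normalized convolution square of a nonnegative radial Gevrey bump of order $3/2$ has these properties. Put $b=b_*\chi$.

The squared weights of $\mu$ sum to at least $1/m$. By Lemma 2, the right-hand side of (19) is thus at least $4\pi b_*(0)/m$. Also $\hat b(\frac12)\le\int b\le\hat b_*(0)$. Therefore
$$\sum_{k\ge1}\hat b(k+\tfrac12)E_k\ge6e^{-\tau\beta}.$$

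Let $U$ have the probability density $\hat\chi/(2\pi)^2$. Then $\hat b(\xi)\le\mathbb E\hat G(\xi-U)$ and $\mathbb P(|U|>r)\le Ce^{-\sqrt r/2}$. For $k\le\sigma^{-5/4}$ this gives
$$\hat b(k+\tfrac12)\le(1+C\sigma^{1/4})\,e^{-\tau\sigma^2k(k+1)}+\mathbb P(|U|>\sigma^{-1/2}).$$
For larger $k$ it gives $\hat b(k+\frac12)\le e^{-\tau\sigma^2k^2/4}+\mathbb P(|U|>k/2)$. Since $E_k\le d_k$, we obtain
$$6e^{-\tau\beta}\le(1+C\sigma^{1/4})\sum_{k\ge1}e^{-\tau\sigma^2k(k+1)}E_k+O\big(e^{-\sigma^{-1/5}}\big).$$
Multiply by $e^{\tau\beta}$ and use $\beta=O(\sigma^{-1/10})$. □

Lemma 4 alone would allow a large spectral mass just beyond the cutoff of the test. The following kissing number bound excludes this. It does not require the measures to be atomic.

**Lemma 5.** *Let $\mu_N$ be probability measures on $\mathbb S^2$ and let $t=t_N\to\infty$. Suppose that $\sum_{1\le k\le rt}E_k(\mu_N)\to0$ for every $r<1$. Then, whenever $r_N\to1$,*
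$$\limsup\sum_{1\le k\le r_Nt}E_k(\mu_N)\le6.$$

*Proof.* Pass to a subsequence that realizes the upper limit. Put $S_N=\sum_{k\ge0}E_k\,\delta_{(k+1/2)/t}$. By Lemma 3, $S_N[0,r]\le C(1+r)^2$.

*A planar limit.* Rotate $\mu_N$ by a Haar-distributed rotation, restrict it to the northern hemisphere and multiply it by $4\pi t^2$. Let $\nu_N$ be its image under $x\mapsto t(x_1,x_2)$.

Let $J=J_{t/2}$ be the kernel from the proof of Lemma 3. For large $N$, the $\nu_N$-mass of any fixed unit disc is at most $C\,(J*\mu_N)(x)$, with $x$ uniform on the sphere. By hypothesis, $J*\mu_N\to1$ in $L^2$. The squared masses of bounded sets are therefore uniformly integrable.

Along a subsequence, $\nu_N$ converges in law, for the vague topology, to a random measure $\nu$, and the first two moments converge. Almost surely all unit discs have $\nu$-mass at most $C$. Rotations through angles $O(1/t)$ about horizontal axes act in our coordinates as translations, up to $o(1)$ on compact sets. Hence $\nu$ is stationary, with intensity one. Let $S$ be its uncentred spectral measure, defined by
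$$\mathbb E|\nu(\varphi)|^2=\int|\hat\varphi|^2dS.$$

Take a radial $b\in C_c^\infty$, and $\varphi\in C_c$ with $\int\varphi=1$. Then
$$\int\hat b\,dS=\lim\mathbb E\iint\varphi(y)b(y-y')\,d\nu_N\,d\nu_N=\lim4\pi t^2\iint b\big(t\,d(x,x')\big)\,d\mu_N\,d\mu_N=\lim\int\hat b\,dS_N.$$
The last equality follows from Lemma 2 applied to $t^2b(t\cdot)$, with the error controlled by Lemma 3. These functions $\hat b$ are dense among the radial Schwartz functions, and the $S_N$ are uniformly tempered. So $S_N$ converges vaguely to the image of $S$ under $\xi\mapsto|\xi|$.

In particular $S=\delta_0$ on the open unit disc, and the upper limit in the statement is at most $S\{|\xi|=1\}$.

*The mass of an arc.* If $\hat\varphi$ is smooth and compactly supported in the open unit disc, then $\nu(\varphi)$ has variance zero. By separability, almost surely $\nu(\varphi)=\int\varphi$ for all such $\varphi$.

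Let $A$ be a closed arc of the unit circle of angle less than $\pi/3$. Choose $\delta>0$ such that the open $\delta$-neighbourhood $A^\delta$ has diameter less than one. Take $\varphi_0$ with $\int|\varphi_0|^2=1$ and $\hat\varphi_0\in C_c^\infty(\{|\xi|<\delta\})$. If $\hat\varphi\in C_c^\infty(A^\delta)$, the Fourier transforms of $|\varphi|^2$ and $|\varphi_0|^2$ are supported in the open unit disc. Since $\nu$ is positive,
$$\Big|\int\bar\varphi\,\varphi_0\,d\nu\Big|^2\le\nu(|\varphi|^2)\,\nu(|\varphi_0|^2)=\int|\varphi|^2.$$
By duality, $(2\pi)^{-2}\int_{A^\delta}|\widehat{\varphi_0\nu}|^2\le1$. Taking expectations, we get
$$1\ge(2\pi)^{-2}\int\!\!\int_{A^\delta}|\hat\varphi_0(\xi-\xi')|^2\,d\xi\,dS(\xi')\ge S(A).$$
Average over the rotations of $A$ and let its angle increase to $\pi/3$. This gives $S\{|\xi|=1\}\le6$. □

**Proof of Lemma 1.** Suppose that $D(\mu)<6$ along a subsequence of measures $\mu\in\mathcal M_m$. For fixed $r<1$, the weights $w_\tau(\eta_k)$ tend to infinity uniformly in $k\le rt$. The hypothesis of Lemma 5 therefore holds. Since $\eta_k\le\sqrt\beta$ implies $k\le(1+o(1))t$,
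$$\sum_{k\ge1:\ \eta_k\le\sqrt\beta}E_k\le6+o(1).$$
By Lemma 3,
$$\sum_{\eta_k>\sqrt\beta}e^{-\tau\eta_k}E_k\le e^{-\tau\sqrt\beta}\,\mathcal E(2t)+\sum_{j\ge1}e^{-\tau(4^j-1)\beta}\,\mathcal E(2^{j+1}t)\to0.$$
Combining these two estimates with Lemma 4, we obtain
$$D(\mu)\ge\sum_{k\ge1:\ \eta_k\le\sqrt\beta}\frac{e^\tau e^{-\tau\eta_k}-1}{\tau}\,E_k\ge6\,\frac{e^\tau-1}\tau-o(1).$$
The right-hand side is eventually larger than $6$, a contradiction. □

**Lemma 6.** *In the construction of Section 5, let $v\perp o_j$ and $|v|\ge B$. The following bounds hold with an absolute constant $C$.*

*(a) For $0\le i\le n$, the function $(\Delta+|v|^2)^i\psi_{j,v}$ vanishes outside $Q_j^+$ and is bounded by $\big(C(B|v|+L^2|v|^2)\big)^i$.*

*(b) For $0<\delta<1$, the projection of $\psi_{j,v}$ on the degrees with $k(k+1)\le(1-\delta)|v|^2$ has norm at most $\big(C\delta^{-1}(B/|v|+L^2)\big)^n$.*

*(c) $\|(1-\Delta)^{-3/2}\psi_{j,v}\|\le C(B/|v|)^3$.*

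*Proof.* Let $\Omega_1,\Omega_2,\Omega_3$ be the rotation vector fields of $\mathbb R^3$. For a smooth function $a$ on $\mathbb R^3$, we have $(\Delta+|v|^2)(ae^{iv\cdot x})=e^{iv\cdot x}\mathcal Da$ on the sphere, where
$$\mathcal Da=\sum_{l=1}^3\Omega_l^2a+2i\big(v-(v\cdot x)x\big)\cdot\nabla a+\big((v\cdot x)^2-2i\,v\cdot x\big)a.$$
For $r\le2n$, put $[a]_r=\max_{|\alpha|\le r}B^{-|\alpha|}\sup_{Q_j^+}|\partial^\alpha a|$. On $Q_j^+$ we have $|v\cdot x|\le3L|v|$. Also $r/B\le L$. Leibniz's rule gives
$$[\partial_la]_{r-1}\le B[a]_r,\qquad [x_la]_r\le2[a]_r,\qquad [(v\cdot x)a]_r\le4L|v|\,[a]_r.$$
Hence $[\mathcal Da]_{r-2}\le C(B|v|+L^2|v|^2)[a]_r$. Iterating from $[\chi_j]_{2n}\le1$ proves (a).

On the degrees considered in (b), the eigenvalues of $\Delta+|v|^2$ are at least $\delta|v|^2$. So (b) follows from (a) with $i=n$.

For (c), pair $\psi_{j,v}$ with a smooth function $F$ and integrate by parts three times in the projected coordinates. This gives $|\langle\psi_{j,v},F\rangle|\le C(B/|v|)^3\|(1-\Delta)^{3/2}F\|$. □
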